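# Randomly Initialized CNNs That Preserve Geometry at Every Depth

Claude

*Autonomous unpublished manuscript*

## Abstract

For how many layers can a non-linear convolutional neural network (CNN) with i.i.d. Gaussian filters keep the geometry of a set of images? Nachum, Hązła, Gastpar and Khina showed that one ReLU layer preserves the inner product of two black and white images up to the size of their shared boundary. Further ReLU layers contract the data. We construct a network for which their bound holds at every depth $L$, up to an arbitrarily small extra error. It has a fixed activation, two alternating weight variances, and $O(\log L)$ filters per layer, whatever the image size. A variant handles grayscale images at every even depth. For these we prove that every activation needs $\Omega(\log L)$ filters, and that the identity, ReLU and tanh need $\Omega(L)$. The construction also lets a random CNN run any cellular automaton. Consequently, predicting whether two images collapse is PSPACE-hard.

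## 1 Introduction

The Johnson–Lindenstrauss lemma says that a random linear layer nearly preserves inner products. Nachum et al. (2022) found that a random *non-linear* layer can do so too, if it is convolutional and the inputs have large monochromatic patches. For binary images $A,B$, the ReLU $\mathrm R$, and a normalized Gaussian filter $F$ of side $2r+1$, their Theorem 5 gives

$$\big|\,\mathbb E\langle \mathrm R(F*A),\mathrm R(F*B)\rangle-\langle A,B\rangle\,\big|\le|\partial_r(A,B)|, \tag{1}$$

where $\partial_r(A,B)$ is the shared boundary of the images.

They point out that the contraction grows with each layer, so the dataset eventually collapses. The remedies they discuss, zero-sum filters and batch normalization, make the images orthogonal instead. The input geometry is lost either way. This leads to our question.

*Can a fixed non-linear CNN with i.i.d. zero-mean Gaussian filters satisfy (1) at all depths, and how many filters does it need?*

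### 1.1 Our Contribution

It can, with the activation

$$\sigma_0(z)=\min\{1,\max\{0,|z|-1\}\}. \tag{2}$$

Give the odd layers a small weight variance. A neuron then fires only on a Gaussian tail event, whose probability is very sensitive to the number of white pixels in its window. Entirely white windows dominate, so the layer *erodes* the image. Give the even layers a large variance. One dominant window then saturates almost all neurons around it, so the layer *dilates* the image. Erosion followed by dilation is idempotent. After two layers the shape stops changing, and every later pair of layers removes the sampling noise of the previous pair.

Theorem 1 makes this rigorous for a general class of local rules. It is the basis of the constructions below.

- Bound (1) holds at every depth $L$ with $O(\log L)$ filters, up to a small relative error and with the absolute value inside the expectation (Theorem 2). A monotone activation, the clipped ReLU with a negative bias, loses at most a further factor of two (Theorem 3).
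- Grayscale images with large patches are preserved at every even depth (Theorem 4).
- For grayscale images, $\log L$ is optimal among all activations and variance schedules. Several standard activations need exponentially more filters (Theorem 5).
- A random CNN can simulate any cellular automaton (Theorem 6). So the general-activation framework of Nachum et al. has no efficient criterion for eventual collapse, unless P = PSPACE.

### 1.2 Related Work

The propagation of variances and similarities through wide random networks was described by Poole et al. (2016) and Daniely et al. (2016). For CNNs, Xiao et al. (2018) expand around a spatially uniform fixed point and find that non-constant modes decay under i.i.d. initialization. Hayou et al. (2019) study the large-depth degeneracy of convolutional kernels. Jakub and Nica (2024) quantify the collapse of fully connected ReLU networks at finite width. Our networks escape these analyses because their pixel variances do not become uniform.

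Two ways of preserving geometry in depth are known. The first uses dependent weights that make the network act as an orthogonal linear map (Burkholz and Dubatovka, 2019; Blumenfeld et al., 2020). The second moves the activation toward the identity as the depth grows (Martens et al., 2021). Its fluctuations are governed by the ratio of depth to width (Li et al., 2022). We keep the weights independent and the activation fixed, and allow the depth to be exponential in the width.

Several ingredients are borrowed. Bistability of random threshold networks goes back at least to Amari (1971). Clipped activations with a dead zone, and their variance maps, were studied by Price et al. (2024). Restoring a signal carried by a bundle of noisy wires is the idea of von Neumann (1956). Erosion followed by dilation is the *opening* of mathematical morphology (Serra, 1982). CNNs with designed or trained weights represent cellular automata (Gilpin, 2019), and the position tags in our simulation follow Albert and Culik (1987). The two parts of Theorem 5 use Doeblin's coupling and the shifting argument of Feldman et al. (2018).

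### 1.3 Notation

| Symbol | Meaning |
|---|---|
| $k=2r+1$ | The filter side, with $r\ge1$. Pixels are indexed by $\mathbb Z_n^2$, with $n\ge k$. |
| $W_s(u)$ | The pixels within sup-distance $s$ of $u$. The sets $W(u)=W_r(u)$ are *windows*. |
| $Pf(u)$ | The average of $f$ over $W(u)$. |
| $A^-$ | The erosion $\{u:W(u)\subseteq A\}$. Sets are identified with binary images. |
| $A^\circ$ | The opening of $A$: the union of the windows contained in $A$. |
| $\partial_r(A,B)$ | The pixels $u$ such that $W(u)$ meets both $A$ and $B$ but is not contained in $A\cap B$. |

Logarithms are natural.

## 2 Setting and Definitions

Let $X^0=x$ be an image with $N_0=1$ channel. Every later layer has $N_t=N$ channels, given by

$$X^t_\ell=\sigma(F^t_\ell*X^{t-1}),\qquad \ell=1,\dots,N.$$

The convolution is cyclic and centered. All filter entries are independent, with law $\mathcal N(0,\nu_t^2/(k^2N_{t-1}))$ in layer $t$. The initialization is *alternating* if $\nu_t$ depends only on the parity of $t$. We write $Y^t$ for the layers of the same network on a second input.

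Inner products are averaged over channels:

$$\langle X,Y\rangle=\frac1N\sum_{\ell,u}X_\ell(u)Y_\ell(u).$$

An image is identified with the tensor that repeats it in every channel. The mean similarity is $\bar\rho_L=\mathbb E\langle X^L,Y^L\rangle/(\mathbb E\|X^L\|^2\,\mathbb E\|Y^L\|^2)^{1/2}$.

The *energy* at a pixel is $e_t(u)=N_t^{-1}\sum_\ell X^t_\ell(u)^2$. Given $X^{t-1}$, the $N$ pre-activations of layer $t$ at $u$ are independent with law

$$\mathcal N\big(0,\ \nu_t^2\,Pe_{t-1}(u)\big). \tag{3}$$

**Definition 1 (Window rule).** Let $\mathcal A\subset[0,1]$ be a finite set of gray levels containing $0$. Let $\mathcal Q$ be the set of mean squares of $k^2$-tuples from $\mathcal A$. A *window rule* is a map $\psi:\mathcal Q\to\mathcal A$, not identically zero, with $\psi(0)=0$. It acts on images with values in $\mathcal A$ by

$$\Psi x(u)=\psi\Big(\max_{v\in W(u)}P(x^2)(v)\Big).$$

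Thus each pixel reads the heaviest window that contains it.

## 3 Main Results

All proofs are deferred to the appendix. We begin with the general construction.

**Theorem 1.** Fix a window rule and $0<\epsilon<1$. There are an even $1$-Lipschitz activation $\sigma:\mathbb R\to[0,1]$ with $\sigma(0)=0$, an alternating initialization, and a constant $C$ with the following property. For every $n$, every image $x$ with values in $\mathcal A$, every $t\ge1$ and $0<\delta\le1/2$, and all $N\ge C\log(t/\delta)$,

$$\mathbb P\big(\|X^{2t}-\Psi^tx\|^2>\epsilon n^2\big)\le\delta, \tag{4}$$

$$\mathbb E\|X^{2t}-\Psi^tx\|^2\le\epsilon\max_{0\le s\le t}|\operatorname{supp}\Psi^sx|. \tag{5}$$

**Remark 1.** The activation belongs to the class covered by Theorem 2 of Nachum et al. Neither it nor the variances depend on $n$, $t$ or $N$. By a union bound, $O(\log(tM/\delta))$ filters give (4) for $M$ images at once. For a fixed rule, $C$ is polynomial in $1/\epsilon$, but it is too large to serve as a practical prescription.

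### 3.1 Black and White Images

**Theorem 2.** Use the activation $\sigma_0$ of (2). For every $r$ and $\epsilon>0$ there are an alternating initialization and constants $C,\lambda>0$ such that the following holds. For all $n$, all inputs $A,B\subseteq\mathbb Z_n^2$, all $L\ge1$ and all $N\ge C\log(2L)$,

$$\mathbb E\,\big|\lambda_L\langle X^L,Y^L\rangle-\langle A,B\rangle\big|\le|\partial_r(A,B)|+\epsilon\|A\|\|B\|.$$

Here $\lambda_L=1$ for even $L$ and $\lambda_L=\lambda$ for odd $L$. If $L$ is even and $A,B$ are unions of windows, the boundary term can be dropped.

**Example 1.** Take any binary dataset and replace each pixel by a $3\times3$ block. With $3\times3$ filters, the result is embedded almost isometrically at every even depth.

A monotone activation already prevents both collapse and orthogonalization.

**Theorem 3.** Use the activation $\sqrt2\min\{1,\max\{0,z-1\}\}$. For every $r$ and $\epsilon>0$ there are an alternating initialization and a constant $C$ such that, for all $n,A,B$, all even $L\ge2$ and all $N\ge C\log(2L)$,

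$$\big|\mathbb E\|X^L\|^2-\|A^\circ\|^2\big|\le\epsilon\|A\|^2,$$

$$\tfrac12\langle A^\circ,B^\circ\rangle-\epsilon\|A\|\|B\|\le\mathbb E\langle X^L,Y^L\rangle\le\langle A^\circ,B^\circ\rangle+\epsilon\|A\|\|B\|.$$

### 3.2 Grayscale Images

Consider images with values in $\{0,1/m,\dots,1\}$. Let $\operatorname{osc}x(u)$ be the maximum minus the minimum of $x$ over $W_{2rm}(u)$.

**Theorem 4.** For every $r$, $m$ and $\epsilon>0$ there are an activation as in Theorem 1, an alternating initialization, and a constant $C$ such that, for every such image $x$, all even $L\ge2$ and all $N\ge C\log(2L)$,

$$\big(\mathbb E\|X^L-x\|^2\big)^{1/2}\le\|\operatorname{osc}x\|+\epsilon\|x\|.$$

If $x$ is obtained by enlarging each pixel of another image to an $s\times s$ block, with $s\ge2rm$, then $\|\operatorname{osc}x\|^2\le72(rm/s)\|x\|^2$.

Nachum et al. observed that raising the resolution makes one layer almost isometric. Here one fixed increase in resolution works for all even depths.

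### 3.3 Lower Bounds on the Number of Filters

Let $0<\epsilon\le1/8$, and consider the two constant images with gray levels $1$ and $\sqrt{1-3\epsilon}$. Call a network *$\epsilon$-accurate at depth $t$* if there is a $\lambda_t>0$ such that, for each of these two inputs,

$$\mathbb P\big(\,\big|\lambda_t\|X^t\|^2-\|x\|^2\big|\le\epsilon n^2\big)\ge0.9.$$

**Theorem 5.** Let the variances $\nu_t^2$ be arbitrary.

**(a)** Let $\sigma$ be any measurable activation and let $L$ be even. If the network is $\epsilon$-accurate at depths $2,4,\dots,L$, then $N\ge\log L/(10\epsilon^2)$.

**(b)** Suppose that $|\sigma(z)|\le|\sigma(bz)|\le b|\sigma(z)|$ for all $z\in\mathbb R$ and $b\ge1$. If the network is $\epsilon$-accurate at depth $L$, then $N\ge L/(10\epsilon^2)$.

Constant images have no oscillation. Taking the second gray level to be $1-1/m$, with $m\ge5$, shows that the depth dependence in Theorem 4 is optimal. Part (b) covers the identity, ReLU, leaky ReLU, ReLU6, ELU and tanh.

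### 3.4 Cellular Automata

Let $\Gamma$ be a cellular automaton with a finite state set $\Sigma$ and a $3\times3$ neighborhood. We run it on $\mathbb Z_p^2$, where $3\mid p$, and set $n=8rp$.

**Theorem 6.** For every $g:\Sigma\to[0,1]$ and $\epsilon>0$ there are a window rule, independent of $p$, and an encoding of configurations as images such that

$$\Psi^4\circ\operatorname{Enc}=\operatorname{Enc}\circ\,\Gamma.$$

The image $\operatorname{Enc}(c)$ vanishes outside the windows $W(8rj)$, $j\in\mathbb Z_p^2$. On $W(8rj)$ it is a rational constant within $\epsilon$ of $g(c_j)$, determined by $c_j$ and $j\bmod3$.

By Theorem 1, eight random layers therefore perform one step of $\Gamma$.

**Corollary 1.** There are a fixed activation as in Theorem 1, an alternating initialization, and a constant $C$ for which the following problem is PSPACE-hard. Given two images, distinguish between these cases, where $L$ ranges over multiples of $8$ and $N\ge C\log(2L)$:

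1. $\bar\rho_L\le0.01$ for all $L$.
2. $\bar\rho_L\ge0.99$ for all sufficiently large $L$.

Moreover, some pairs in the second case have $\bar\rho_L\le0.01$ up to depth $2^{\Omega(n^2)}$.

## 4 Discussion

### 4.1 Color and Fine Texture

Our theorems exclude color and fine texture. A standard argument shows that this is unavoidable for a substantially non-linear network of infinite width.

On monochromatic RGB images of equal norm, a CNN acts as a fully connected network. Layer $t$ maps a similarity $\rho$ to $\sum_jp_{tj}\rho^j$, where $(p_{tj})_j$ is a probability vector and $p_{t1}$ is the linear share of the activation (Daniely et al., 2016). The composition of $L$ layers is thus the generating function of the size $T_L$ of a branching process (Liang and Tran-Bach, 2022).

If this composition moves $0$ and $1/2$ by at most $\epsilon$, then $\mathbb P(T_L=0)\le\epsilon$ and $\mathbb P(T_L\ge2)\le6\epsilon$. Among $j\ge2$ independent, identically distributed lineages, exactly one survives with probability at most $1/2$. So the process leaves the value $1$ with probability at most $14\epsilon$. This means $\prod_tp_{t1}\ge1-14\epsilon$: the whole network is almost linear.

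The same applies to binary textures of period $k$, since all their window averages coincide.

### 4.2 Future Work

Theorems 4 and 5 match in their dependence on depth, but are far apart in their dependence on the number of gray levels. We also do not know whether a bounded activation can achieve Theorem 2 with the same variance in every layer. Our results concern initialization only, and the trainability of these networks is open.

## A Proof of Theorem 1

The construction has one large parameter $\tau$. In Appendices A and B, $K$ denotes constants that depend only on the rule and on $r$. Constants $c>0$ may also depend on $\tau$.

**The network.** Let $5\eta$ be the smallest gap in $\mathcal Q$. Let $q_*$ be the least element of $\mathcal Q$ with $\psi(q_*)>0$, and put $\theta=q_*-3\eta\ge2\eta$. Set

$$\nu_{\rm odd}^2=\frac1{2\tau},\qquad \nu_{\rm even}^2=e^{\tau/\theta},\qquad \zeta(q)=\exp\Big(\frac\tau2\Big(\frac1\theta-\frac1q\Big)\Big)\quad(q>0).$$

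Then $\zeta(\theta)=1$. For fixed $q<q'$, the ratio $\zeta(q')/\zeta(q)$ grows exponentially in $\tau$. For $q\in\mathcal Q$ define

$$I_q=\begin{cases}[0,\zeta(q+2\eta)]&\text{if }q<q_*,\\ [\zeta(q-2\eta),\zeta(q+2\eta)]&\text{if }q\ge q_*.\end{cases}$$

The intervals of the first kind lie in $[0,1]$. Define the even continuous function $\sigma$ on $[0,\infty)$ as follows.

- It vanishes on $[0,1]$ and equals $\psi(q_*)(z-1)$ on $[1,2]$.
- It equals $\psi(q)$ on $I_q$ for each $q\ge q_*$.
- It is affine on the gaps and constant after the last interval.

For large $\tau$ all gaps are longer than $1$, so $\sigma$ is $1$-Lipschitz. We have $\sigma=\psi(q)$ on $I_q$ for every $q\in\mathcal Q$.

For Theorem 3 we also treat the *one-sided network*, whose activation is $\sqrt2\,\sigma(z)\mathbf 1_{z>0}$. Under any centered Gaussian law, this has the same second moment as $\sigma$. Everything up to and including (8) holds for both networks, with $\sigma$ always denoting the even function.

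Let $V(w)=\mathbb E\,\sigma(\sqrt{w/(2\tau)}\,G)^2$, where $G$ is standard Gaussian. For large $\tau$,

$$V(w)\le e^{-\tau/w}\quad(w>0),\qquad V(w)\ge\tau^{-3}e^{-\tau/w}\quad(\eta\le w\le2). \tag{6}$$

The first bound follows from $\mathbb P(|G|>s)\le e^{-s^2/2}$. For the second, integrate over arguments of $\sigma$ in $[1+1/\tau,1+2/\tau]$. This gives

$$V(w)\ge\psi(q_*)^2\,\tau^{-3}\sqrt{\tau/(\pi w)}\;e^{-(\tau+8)/w},$$

and the factor $\sqrt\tau$ absorbs the constants.

**Lemma 1.** There is a $\gamma>0$ such that the following holds for all large $\tau$, with $\alpha=e^{-\gamma\tau}\le\eta$. Let $y$ be an image with values in $\mathcal A$. Condition on $X^{2t}$, and assume $|e_{2t}-y^2|\le\eta$ on $W_{2r}(u)$. Let $Z$ be a pre-activation of layer $2t+2$ at $u$.

1. Except with probability $Ke^{-cN}$ over layer $2t+1$, we have $\mathbb P(\sigma(Z)\ne\Psi y(u)\mid X^{2t+1})\le\alpha/2$.
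2. If $y=0$ on $W_{2r}(u)$, then $\mathbb E\,e_{2t+2}(u)\le\frac12P^2e_{2t}(u)$.

*Proof.* Let $q=\max_{v\in W(u)}P(y^2)(v)$. By (3), each $e_{2t+1}(v)$ is an average of $N$ independent variables in $[0,2]$ with mean $V(Pe_{2t}(v))$. By (6), this mean is at most $e^{-\tau/(q+\eta)}$ for every $v\in W(u)$. If $q>0$, it is at least $\tau^{-3}e^{-\tau/(q-\eta)}$ at a maximizing $v$.

By Hoeffding's inequality, all $k^2$ averages are within $\frac12\tau^{-3}e^{-\tau/\eta}$ of their means, except with probability $Ke^{-cN}$. In that case the conditional variance $s^2=e^{\tau/\theta}Pe_{2t+1}(u)$ of $Z$ satisfies

$$s^2\le2\zeta(q+\eta)^2,\qquad\text{and}\qquad s^2\ge\frac{\zeta(q-\eta)^2}{2k^2\tau^3}\ \text{ if }q>0.$$

Chebyshev's inequality gives $\mathbb P(|Z|>\zeta(q+2\eta))\le s^2/\zeta(q+2\eta)^2$. For $q\ge q_*$, bounding the Gaussian density gives $\mathbb P(|Z|<\zeta(q-2\eta))\le\zeta(q-2\eta)/s$. Both bounds decay exponentially in $\tau$. Since $\mathcal Q$ is finite, a suitable $\gamma$ gives $\mathbb P(|Z|\notin I_q)\le\alpha/2$. This proves part 1.

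For part 2, the inequality $\sigma(z)^2\le z^2$ gives

$$\mathbb E\,e_{2t+2}(u)\le e^{\tau/\theta}\,P[V(Pe_{2t})](u).$$

Every argument $w$ of $V$ here is at most $\eta\le\theta/2$. Hence $e^{\tau/\theta}V(w)\le e^{-\tau/(2w)}\le2w/\tau\le w/2$ for $w>0$, and $V(0)=0$. ∎

**Errors are rare.** Write $x_t=\Psi^tx$. Call every pair $(0,u)$ *good*. For $t\ge1$, let $Z_1,\dots,Z_N$ be the pre-activations of layer $2t$ at $u$. Call $(t,u)$ good if all of the following hold:

- $\mathbb P(\sigma(Z_1)\ne x_t(u)\mid X^{2t-1})\le\alpha/2$;
- $\sigma(Z_\ell)\ne x_t(u)$ for at most $\alpha N$ indices $\ell$;
- $|e_{2t}(u)-x_t(u)^2|\le\alpha$.

Given the first condition, Hoeffding's inequality yields the other two except with probability $Ke^{-cN}$.

The *parents* of $(t,u)$ are the pairs $(t-1,v)$ with $v\in W_{2r}(u)$. By Lemma 1, the probability that a given pair is bad while all its parents are good is at most $Ke^{-cN}$. Following bad parents backward from any bad pair leads to such a pair. There are at most $t(4rt+1)^2$ candidates, so

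$$\mathbb P\big((t,u)\text{ is bad}\big)\le Kt^3e^{-cN}. \tag{7}$$

**Little energy lies outside the support.** Fix $t$, and put

$$S=\max_{s\le t}|\operatorname{supp}x_s|,\qquad \beta=(t+1)^5e^{-cN},\qquad D_s=\sum_{u:\,x_s(u)=0}\mathbb E\,e_{2s}(u).$$

Since the activation vanishes at $0$, layers $0,\dots,2t+1$ vanish outside a fixed set of at most $K(t+1)^2S$ pixels. For $s<t$, we bound $D_{s+1}$ by three contributions.

- Pixels $u$ for which $(s+1,u)$ or one of its parents is bad contribute at most $K\beta S$, by (7).
- The other pixels within distance $2r$ of $\operatorname{supp}x_s$ contribute at most $\alpha$ each, hence at most $K\alpha S$ in total.
- At the remaining pixels, part 2 of Lemma 1 applies on the event that the parents are good. There $P^2e_{2s}$ involves only pixels where $x_s=0$. Since $P$ is doubly stochastic, these contribute at most $D_s/2$.

Thus $D_{s+1}\le D_s/2+K(\alpha+\beta)S$. Since $D_0=0$,

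$$D_t\le K(\alpha+\beta)S. \tag{8}$$

**Conclusion.** In the network with activation $\sigma$, a good pixel contributes at most $\alpha$ to $\|X^{2t}-x_t\|^2$, and a bad pixel at most $1$. By (7) and Markov's inequality, this squared distance exceeds $2\alpha n^2$ with probability at most $K\beta/\alpha$. By (7) on $\operatorname{supp}x_t$ and (8) elsewhere, its expectation is at most $K(\alpha+\beta)S$.

Choosing $\tau$ and then $C$ large enough gives (4) and (5). We may take $\tau=O(\log(2/\epsilon))$ and $c=e^{-O(\tau)}$, so $C$ is polynomial in $1/\epsilon$. ∎

## B Proofs of Theorems 2 and 3

Take $\mathcal A=\{0,1\}$ and $\psi(q)=\mathbf 1_{q=1}$. Appendix A then produces $\sigma=\sigma_0$ for every large $\tau$. We have $\Psi A=A^\circ$ and $(A^\circ)^-=A^-$. Hence $\Psi^tA=A^\circ$ for all $t\ge1$, and $S=|A|=\|A\|^2$.

*Proof of Theorem 2.* We have

$$A^-\cap B^-\subseteq A^\circ\cap B^\circ\subseteq A\cap B,\qquad (A\cap B)\setminus(A^-\cap B^-)\subseteq\partial_r(A,B).$$

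So it suffices to approximate $\langle A^\circ,B^\circ\rangle$ at even depths and $\langle A^-,B^-\rangle$ at odd depths.

Suppose that $\mathbb E\|X-U\|^2\le\xi^2\|A\|^2$ and $\mathbb E\|U\|^2\le\|A\|^2$, and likewise for $Y,U',B$. Then Cauchy–Schwarz gives

$$\mathbb E|\langle X,Y\rangle-\langle U,U'\rangle|\le(2\xi+\xi^2)\|A\|\|B\|. \tag{9}$$

For even $L$, apply (5) and (9) with $U=A^\circ$ and $U'=B^\circ$. A union of windows equals its opening, which gives the last claim of the theorem.

Now let $L=2t+1$, and set $\lambda=1/V(1)\le\tau^3e^\tau$. Let $H_\ell\sim\mathcal N(0,1/(2\tau))$ be the sum of all entries of $F^L_\ell$. Define $U_\ell(u)=\mathbf 1_{A^-}(u)\,\sigma_0(H_\ell)$, and define $U'$ from $B$ in the same way. We bound $\mathbb E\|X^L-U\|^2$ by considering three kinds of pixels $u$.

First, pixels with a bad pair in $\{t\}\times W(u)$ contribute at most $K\beta|A|$.

Next, suppose these pairs are good and $u\in A^-$. Condition on $X^{2t}$, and let $Z_\ell$ be the pre-activations at $u$. All entries of $X^{2t}$ in $W(u)$ lie in $[0,1]$, and at most an $\alpha$ fraction differ from $1$. So $\operatorname{Var}Z_\ell\le1/(2\tau)$ and $\operatorname{Var}(Z_\ell-H_\ell)\le\alpha/(2\tau)$. Both $\sigma_0(Z_\ell)$ and $\sigma_0(H_\ell)$ vanish outside an event of probability at most $2e^{-\tau}$. Hölder's inequality and the bound $(\mathbb E|G|^{2\tau})^{1/\tau}\le2\tau$ give

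$$\mathbb E\big(\sigma_0(Z_\ell)-\sigma_0(H_\ell)\big)^2\le\big(\mathbb E|Z_\ell-H_\ell|^{2\tau}\big)^{1/\tau}(2e^{-\tau})^{1-1/\tau}\le6\alpha e^{-\tau}.$$

Finally, suppose the pairs are good and $u\notin A^-$. Then $w=Pe_{2t}(u)\le q_1:=1-k^{-2}+\eta<1$. Since $e^{-\tau/w}/w$ increases on $(0,1]$, (6) gives $V(w)\le(w/q_1)e^{-\tau/q_1}$. These pixels contribute at most $Ke^{-\tau/q_1}(|A|+D_t)$ in total.

Combining the three cases with (8), and assuming $\beta\le1$, we get

$$\lambda\,\mathbb E\|X^L-U\|^2\le K\tau^3\big(\alpha+e^{-\tau(1/q_1-1)}+e^\tau\beta\big)|A|.$$

The coefficient of $|A|$ becomes arbitrarily small when first $\tau$ and then $C$ is large.

Moreover, $\lambda\langle U,U'\rangle=\langle A^-,B^-\rangle\cdot\frac\lambda N\sum_\ell\sigma_0(H_\ell)^2$. The last factor has mean $1$ and variance at most $\lambda/N$. Applying (9) to the tensors multiplied by $\sqrt\lambda$ completes the proof. ∎

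*Proof of Theorem 3.* This is the one-sided network, with $L=2t$. By (7), we have $|\mathbb E\,e_L(u)-1|\le K(\alpha+\beta)$ on $A^\circ$. By (8), the expected energy elsewhere is at most $K(\alpha+\beta)|A|$. This proves the norm estimate.

By Cauchy–Schwarz, each pixel of $A^\circ\cap B^\circ$ contributes at most $1+K(\alpha+\beta)$ to $\mathbb E\langle X^L,Y^L\rangle$. All other pixels together contribute at most $K\sqrt{\alpha+\beta}\,\|A\|\|B\|$. This proves the upper bound.

For the lower bound, note that all contributions are non-negative. Fix $u\in A^\circ\cap B^\circ$ and one filter. Given the previous layer, its pre-activations on the two inputs are centered and jointly Gaussian with non-negative covariance. So both are positive with probability at least $1/4$. By (7), both have absolute value at least $2$, except with probability $K(\alpha+\beta)$. When both events occur, the product of the outputs is $2$. Hence $u$ contributes at least $\frac12-K(\alpha+\beta)$. ∎

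## C Proof of Theorem 4

Use the rule $\psi(q)=\lfloor m\sqrt q\rfloor/m$, and let $U_i^t=\{u:\Psi^tx(u)\ge i/m\}$. A window contained in $U_i^t$ is also contained in $U_i^{t+1}$. Hence $\Psi^tx(u)\ge\min_{W(u)}x$.

Conversely, each $u\in U_i^{t+1}$ lies in a window on which $\Psi^tx$ has mean square at least $(i/m)^2$. Either $\Psi^tx$ equals $i/m$ throughout that window, or the window meets $U_{i+1}^t$. So $u$ belongs to $U_i^t$ or lies within distance $2r$ of $U_{i+1}^t$.

Since $U_{m+1}^t=\varnothing$, induction on $t$ shows that $U_i^t$ stays within distance $2r(m-i)$ of $U_i^0$, for every $i$. Therefore

$$|\Psi^tx-x|\le\operatorname{osc}x,\qquad |\operatorname{supp}\Psi^tx|\le(4rm+1)^2|\operatorname{supp}x|\le(4rm+1)^2m^2\|x\|^2.$$

The first claim follows from (5), with a smaller $\epsilon$, and the triangle inequality.

In an enlarged image, $\operatorname{osc}x$ is non-zero on at most $8rms$ pixels of each block. There its square is at most the sum of the squared gray levels of that block and its eight neighbors. Summing over blocks gives $\|\operatorname{osc}x\|^2\le72rms\cdot\|x\|^2/s^2$. ∎

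## D Proof of Theorem 5

On a constant input, every layer is constant in space. Its energy $e_t=\|X^t\|^2/n^2$ is the Markov chain

$$e_t=\frac1N\sum_{\ell=1}^N\sigma\big(\nu_t\sqrt{e_{t-1}}\,G_{t\ell}\big)^2,$$

where the $G_t$ are independent standard Gaussian vectors. Let $\mu_t$ and $\mu'_t$ be its laws when started from $1$ and from $1-3\epsilon$. Their total variation distance $d_t$ is non-increasing, with $d_0=1$.

At an accurate depth, the positive part of $\mu_t-\mu'_t$ has mass at least $0.8$ on $\lambda_t^{-1}[1-\epsilon,1+\epsilon]$. Its negative part has mass at least $0.8$ on $\lambda_t^{-1}[1-4\epsilon,1-2\epsilon]$. In particular $d_t\ge0.8$. These statements also hold at $t=0$, with $\lambda_0=1$.

**(a)** Let $f_q$ be the density of $\mathcal N(0,qI_N)$. At each point it is unimodal as a function of $q$. So for $|q-1|\le4\epsilon$ it is at least $h=\min\{f_{1-4\epsilon},f_{1+4\epsilon}\}$. By Cauchy–Schwarz,

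$$\int h\ge\frac12\Big(\int\sqrt{f_{1-4\epsilon}f_{1+4\epsilon}}\Big)^2=\frac12(1-16\epsilon^2)^{N/2}\ge\frac12e^{-10\epsilon^2N}.$$

The next energy is a fixed function of $\sqrt{\lambda_te_t}\,G_{t+1}$. Hence the transition laws from all states in the two intervals dominate one common measure of mass $\int h$. This common part cancels in $\mu_{t+1}-\mu'_{t+1}$, which gives

$$d_{t+1}\le d_t-0.4\,e^{-10\epsilon^2N}\qquad(t=0,2,\dots,L-2).$$

Since $d_0-d_L\le0.2$, we obtain $L\le e^{10\epsilon^2N}$.

**(b)** Run $e_t$ from $1$. Run a second chain $\tilde e_t$ from $1-3\epsilon$ with the noise $\tilde G_t=\exp(b_t/2)\,G_t$, where

$$\Delta_t=\log(e_t/\tilde e_t),\qquad b_t=\min\{\Delta_0/L,\Delta_{t-1}\}.$$

Set $\Delta_t=0$ if both energies vanish. Note that $\Delta_0\le4\epsilon\le1$.

At step $t$, the pre-activations of the first chain are $\exp((\Delta_{t-1}-b_t)/2)$ times those of the second. By the hypothesis on $\sigma$, the two energies can only vanish together, and $0\le\Delta_t\le\Delta_{t-1}-b_t$. Hence $\Delta_L=0$, that is, $\tilde e_L=e_L$.

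So the chain started from $1-3\epsilon$ has final law $\mu_L$ under the noise $\tilde G$, and final law $\mu'_L$ under standard noise. Each $b_t$ is determined by the past. Data processing and the chain rule for relative entropy give

$$\mathrm{KL}(\mu_L\,\|\,\mu'_L)\le\frac N2\sum_{t=1}^L\mathbb E\big[\exp(b_t)-1-b_t\big]\le\frac{N\Delta_0^2}{2L}\le\frac{8\epsilon^2N}{L}.$$

By Pinsker's inequality, $0.8\le d_L\le2\epsilon\sqrt{N/L}$. Thus $N\ge0.16\,L/\epsilon^2$. ∎

## E Proofs of Theorem 6 and Corollary 1

*Proof of Theorem 6.* We use four disjoint finite sets of symbols:

- $\mathcal B_0=\Sigma\times\mathbb Z_3^2$;
- a copy $\mathcal D_0$ of $\mathcal B_0$;
- the set $\mathcal B_1$ of four-element multisets from $\mathcal D_0$;
- a copy $\mathcal D_1$ of $\mathcal B_1$.

Assign the symbols rational gray levels in $(0,1)$ so that distinct multisets of at most $k^2$ symbols have distinct sums of squares. This excludes only finitely many proper algebraic sets. We may therefore also place the level of $(a,j)\in\mathcal B_0$ within $\epsilon$ of $g(a)$. The encoding fills $W(8rj)$ with the level of $(c_j,j\bmod3)$.

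A window rule can now be any function of the multiset of non-zero symbols in the heaviest window. We choose the following one.

1. A single symbol of $\mathcal B_i$ is mapped to its copy in $\mathcal D_i$.
2. Four symbols of $\mathcal D_0$ are mapped to their multiset, an element of $\mathcal B_1$.
3. Four symbols of $\mathcal D_1$ that list the four $2\times2$ subsquares of a $3\times3$ square of cells are mapped to the updated $\mathcal B_0$ symbol of the central cell.
4. Everything else is mapped to $0$.

Case 3 is well defined. The center is the only residue that occurs four times, and the residues of the other cells then determine their positions.

*From blocks to dots.* Suppose the image consists of constant windows with $\mathcal B_i$ symbols, centered on a square grid of spacing $8r$. The windows containing a given pixel together meet at most one of these blocks. For a pixel at offset $(a,b)$ from the center of that block, the largest overlap is

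$$\min\{k,(3r+1-|a|)_+\}\cdot\min\{k,(3r+1-|b|)_+\}.$$

This equals $1$ exactly when $|a|=|b|=3r$. So $\Psi$ replaces each block by four dots at offsets $(\pm3r,\pm3r)$, each carrying the block's symbol.

*From dots to blocks.* The dots are the corners of the windows centered on the grid shifted by $(4r,4r)$. Dots from different such windows are at distance at least $6r$. So these are the only windows containing four dots, and each is the heaviest window for all of its pixels. Thus $\Psi$ fills each of them according to case 2 or 3, and sets all other pixels to $0$.

After two steps, each block records a $2\times2$ square of cells. After four steps, the blocks are back on the original grid and hold the updated states. ∎

*Proof of Corollary 1.* Fix a deterministic linear-space Turing machine with a PSPACE-complete acceptance problem. Give it an additional mode in which it counts through all binary strings on its tape and then accepts. Let $\Gamma$ run this machine on a tape that snakes through $\mathbb Z_p^2$, with each cell storing the directions of its tape neighbors.

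Each cell also carries a flag in $\{0,1\}$, which the computation leaves unchanged. Acceptance creates a special state that overwrites all neighboring cells and so fills the torus. Let $g$ equal the flag on ordinary states and $1$ on the special state.

Given an input to the machine, form two configurations with that tape. In the first, flag the cells with $j_1\equiv0\pmod3$. In the second, flag those with $j_1\equiv1\pmod3$. The encodings are computable in polynomial time and have squared norms $\Theta(n^2)$ at all times. Their similarity is $O(\epsilon)$ until the machine accepts. From $p$ steps after acceptance onward, they are identical.

Apply Theorem 6 and then (5), with sufficiently small fixed accuracies. Non-acceptance gives case 1 and acceptance gives case 2. The counting mode accepts only after $2^{\Omega(p^2)}$ steps, which proves the last assertion. ∎
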